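# Directing Bayes Network Arcs from Local Tests: A Complete Rule at One Node and Hardness at Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

The structural adaptation method of Nielsen and Nielsen relearns a Bayesian network around a node $X$ by testing $X$ for conditional independence of other variables. From these tests it directs some arcs out of $X$, and none into $X$. We determine how far this can be improved, assuming DAG faithful distributions and correct tests. No further arc out of $X$ can be directed, even with conditioning sets from the whole network. Arcs into $X$ can be directed, and we characterise exactly which, by an elimination process on the moral graph of the ancestors of $X$. When hidden variables are allowed, the same process yields exactly the identifiable ancestors of $X$, while no descendant is identifiable. Unless P = NP, no efficient complete rule exists for two nodes: it is NP-hard to decide whether an arc at one of two tested nodes has the opposite direction in some network giving the same test results.

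**Keywords:** Bayesian networks, local learning, identifiability, moral graphs, NP-hardness.

## 1 Introduction

When all conditional independence tests are available, the arcs of a Bayesian network (BN) whose direction can be learned are well understood, and they can be computed from the graph in polynomial time (Meek 1995a). Less is known when only some tests are available. Tests with small conditioning sets have been studied by Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023). Methods for directing the arcs at a single target (Wang et al. 2014; Gao and Ji 2015) go on to test other nodes when they need to.

A different restriction arises in the adaptation method of Nielsen and Nielsen (2008).[^1] When a shift in distribution is detected at a node $X$, the method learns a graph fragment from tests of the form $X\perp\!\!\!\perp Y\mid\boldsymbol S$ inside the Markov boundary of $X$. In doing so it never tests two neighbours of $X$ against each other, so it cannot look for v-structures at $X$ in the usual way. The arcs it directs are called *locally compelled*, and they all point out of $X$. Their Corollary 24 characterises these arcs relative to a notion of *similarity*, which records the Markov boundary and information about the maximal separating sets in it. This leaves open how much the tests themselves determine.

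In this work we answer that question for DAG faithful distributions and correct tests. For arcs out of $X$, the rule of Nielsen and Nielsen is optimal. For arcs into $X$ it is not, and we give an optimal rule that needs no additional tests. We then show that the corresponding problem for two tested nodes is NP-hard. So is deciding whether the tests at one node allow a given variable to be its ancestor. Along the way we prove that the maximal separating set is unique, which their report leaves as a conjecture (Proposition 5).

[^1]: Numbered results and algorithms of Nielsen and Nielsen refer to the technical report version.

## 2 Preliminaries

Sets are written in bold and graphs in calligraphic font. For a DAG $\mathcal G$ over $\boldsymbol V$, we write $\mathrm{pa}$, $\mathrm{ch}$, $\mathrm{an}$, and $\mathrm{de}$ for parents, children, ancestors, and descendants. A node counts as its own ancestor and descendant. The *family* of $W$ is $\mathrm{fa}(W)\equiv\{W\}\cup\mathrm{pa}(W)$.

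A set $\boldsymbol A$ is *ancestral* if it contains the parents of its members. Its *moral graph* $\mathcal G^m_{\boldsymbol A}$ is the undirected graph over $\boldsymbol A$ in which two nodes are linked iff both lie in the family of some node of $\boldsymbol A$. We put $\mathcal G^m\equiv\mathcal G^m_{\boldsymbol V}$. The *Markov boundary* $\mathrm{mb}(X)$ is the set of neighbours of $X$ in $\mathcal G^m$.

We write $X\perp\!\!\!\perp_{\mathcal G}Y\mid\boldsymbol S$ for d-separation (Pearl 1988). Lauritzen et al. (1990) proved the following criterion, which we use throughout.

**Theorem 1.** *$X\perp\!\!\!\perp_{\mathcal G}Y\mid\boldsymbol S$ iff every path from $X$ to $Y$ in $\mathcal G^m_{\mathrm{an}(\{X,Y\}\cup\boldsymbol S)}$ meets $\boldsymbol S$.*

With $X$ fixed, we call such an $\boldsymbol S$ a *separating set* of $Y$. It is *minimal* if no proper subset of it is separating. The next fact is well known (Tian et al. 1998).

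**Lemma 2.** *Every minimal separating set of $Y$ is contained in $\mathrm{an}(\{X,Y\})$.*

*Proof.* The graph $\mathcal G^m_{\mathrm{an}(\{X,Y\})}$ is a subgraph of the one in Theorem 1. So if $\boldsymbol S$ is separating, then so is $\boldsymbol S\cap\mathrm{an}(\{X,Y\})$. □

A node of an undirected graph is *simplicial* if its neighbours are pairwise linked. To *eliminate* a node is to link its neighbours pairwise and then delete it.

A distribution is *DAG faithful* if its conditional independences are exactly the d-separations of some DAG. Every DAG has such a distribution (Meek 1995b), so we can work with graphs alone.

## 3 The Local Orientation Problem

Fix a DAG $\mathcal G$ over $\boldsymbol V$, a node $X$, and a set $\boldsymbol O\subseteq\boldsymbol V\setminus\{X\}$, called the *scope*. A *test at $X$* asks whether $X\perp\!\!\!\perp Y\mid\boldsymbol S$, where $Y\in\boldsymbol O$ and $\boldsymbol S\subseteq\boldsymbol O\setminus\{Y\}$. Nielsen and Nielsen use the scope $\mathrm{mb}(X)$. The *full scope* is $\boldsymbol V\setminus\{X\}$.

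**Definition 3.** *A DAG whose nodes include $\boldsymbol O\cup\{X\}$* matches *$\mathcal G$ if it gives the same answer to every test at $X$. When $\mathrm{mb}_{\mathcal G}(X)\subseteq\boldsymbol O$, a* rival *of $\mathcal G$ is a matching DAG over $\boldsymbol V$ in which $X$ has the same Markov boundary.*

Rivals are the structures that cannot be excluded by a learner who knows the variables, the Markov boundary, and all test results. A matching DAG may in addition have arbitrary hidden nodes. For the full scope, the condition on the Markov boundary is automatic, since $Y\in\mathrm{mb}(X)$ iff $\boldsymbol V\setminus\{X,Y\}$ is not a separating set of $Y$.

The problem is to find the arcs at $X$ that all rivals share. A method that relies on the tests at $X$ and directs any other arc at $X$ is wrong for some DAG faithful distribution.

## 4 A Complete Orientation Method

The method is given in Algorithm 1. For the scope $\mathrm{mb}(X)$, its first two steps give the fragment of Nielsen and Nielsen. The last two steps use minimal separating sets instead of maximal ones.

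Call $\boldsymbol L\subseteq\boldsymbol O$ *self-supporting* if every member of $\boldsymbol L$ lies in a minimal separating set $\boldsymbol S\subseteq\boldsymbol O$ of some other member of $\boldsymbol L$.

**Algorithm 1.** *Directs links at $X$, given the test results for a scope $\boldsymbol O\supseteq\mathrm{mb}(X)$. All separating sets are subsets of $\boldsymbol O$.*

1. Link $X$ to each member of $\boldsymbol O$ that has no separating set.
2. Direct a link $X-Z$ as $X\to Z$ if $Z$ is missing from the largest separating set of some $Y\in\boldsymbol O$ that has one.
3. Set $\boldsymbol L\leftarrow\boldsymbol O$. While some $Z\in\boldsymbol L$ lies in no minimal separating set of any $Y\in\boldsymbol L$, remove $Z$ from $\boldsymbol L$.
4. Direct a link $X-Z$ as $Z\to X$ if $Z\in\boldsymbol L$.

By induction, Step 3 never removes a member of a self-supporting set. It therefore ends with the largest such set. For the scope $\mathrm{mb}(X)$ no new tests are needed, as Algorithm 3 of Nielsen and Nielsen already tries every conditioning set for every member not known to be adjacent to $X$.

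**Example 1.** *Let $\mathcal G$ have the arcs*
$$A\to U\to X,\qquad A\to B\to W\to X,\qquad X\to T,\quad A\to T,\quad B\to T.$$
*The Markov boundary of $X$ contains all other nodes, and the only locally compelled arc out of $X$ is $X\to T$. The set $\{U,B\}$ is a minimal separating set of $A$, and $\{A,W\}$ is one of $B$. Hence $\{A,B,U,W\}$ is self-supporting, and Algorithm 1 finds $U\to X\leftarrow W$ without testing $U$ against $W$.*

*Similarity at $X$ does not determine these two arcs. Take the DAG with $X\to U\to A$, $X\to W\to B$, and the same arcs into $T$. It gives $X$ the same Markov boundary and the same maximal separating sets.*

Some compelled arcs remain undirected. In the three-node DAG $U\to X\leftarrow W$, every test at $X$ reports dependence, just as it does when both arcs are reversed.

## 5 Formal Correctness

Our main result is stated in terms of two sets, both computable from $\mathcal G$ in polynomial time.

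**Definition 4.** *For $Y\ne X$ nonadjacent to $X$, let $\boldsymbol D_Y\equiv\mathrm{de}(\mathrm{ch}(X)\cap\mathrm{ch}(Y))$. Let $\boldsymbol D$ be the union of these sets.*

*Starting from $\mathcal G^m_{\mathrm{an}(X)}$, first eliminate all nodes outside $\boldsymbol O\cup\{X\}$. Then eliminate simplicial nodes other than $X$ for as long as there are any. The remaining nodes other than $X$ form the* core *$\boldsymbol K$.*

Lemma 11 will show that the core does not depend on the order of elimination. By Corollary 24 of Nielsen and Nielsen, an arc $X\to Z$ is locally compelled iff $Z\in\boldsymbol D$.

**Theorem 5.** *Let $\mathcal G$ be a DAG, $X$ a node, $\boldsymbol O$ any scope, and $Z\in\boldsymbol O$.*

1. *$Z$ is an ancestor of $X$ in every DAG matching $\mathcal G$ iff $Z\in\boldsymbol K$.*
2. *$Z$ is a descendant of $X$ in some DAG matching $\mathcal G$ iff $Z\notin\boldsymbol K$ and $\boldsymbol K$ is not a separating set of $Z$.*
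3. *There is a DAG matching $\mathcal G$, with one additional hidden node, in which $X$ has no children.*

*If $\mathrm{mb}(X)\subseteq\boldsymbol O$, then 1 and 2 also hold with rivals in place of matching DAGs, and*

4. *$Z$ is a descendant of $X$ in every rival of $\mathcal G$ iff $Z\in\boldsymbol D$.*

**Corollary 6.** *Let $\mathrm{mb}(X)\subseteq\boldsymbol O$. Algorithm 1 finds the nodes adjacent to $X$, and directs exactly the arcs $X\to Z$ with $Z\in\boldsymbol D$ and the arcs $Z\to X$ with $Z\in\boldsymbol K$. These arcs are in every rival. The remaining links all point into $X$ in one rival, and all point out of $X$ in another.*

We treat descendants first and ancestors second. In each case we show what the tests force, and construct a matching DAG in which nothing more holds.

### 5.1 Maximal Separating Sets and Descendants

The first lemma is elementary. The collider sets of Pellet and Elisseeff (2008) rest on a related observation.

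**Lemma 7.** *Let $\mathrm{mb}(X)\subseteq\boldsymbol O$, and let $Y\neq X$ be nonadjacent to $X$. Then $\boldsymbol S\equiv\boldsymbol O\setminus(\boldsymbol D_Y\cup\{Y\})$ is a separating set of $Y$, and it contains every separating set of $Y$ in $\boldsymbol O$.*

*Proof.* Conditioning on a member of $\boldsymbol D_Y$ activates a path $X\to C\leftarrow Y$. So no separating set meets $\boldsymbol D_Y$.

The set $\boldsymbol V\setminus\boldsymbol D_Y$ is ancestral and contains $\{X,Y\}\cup\boldsymbol S$. In its moral graph $X$ is not linked to $Y$, so all neighbours of $X$ lie in $\boldsymbol S$. The graph in Theorem 1 is a subgraph of this one, and hence $\boldsymbol S$ is separating. □

Taking $\boldsymbol O=\mathrm{mb}(X)$ proves Proposition 5 of Nielsen and Nielsen. They expected the maximal set to consist of the nondescendants of $Y$ in the boundary, but it can be larger. In $X\to C\leftarrow Y\to W\to C'\leftarrow X$ it is $\{W,C'\}$.

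Their Lemma 23 considers reversing one arc while preserving similarity. We reverse all arcs out of $X$ that are not locally compelled, and preserve every test.

**Lemma 8.** *There is a DAG $\mathcal G^{\mathrm{in}}$ over $\boldsymbol V$ that matches $\mathcal G$ for the full scope, and in which $\mathrm{de}(X)\subseteq\boldsymbol D\cup\{X\}$.*

*Proof.* Let $\boldsymbol F\equiv\mathrm{ch}_{\mathcal G}(X)\setminus\boldsymbol D$, and obtain $\mathcal G^{\mathrm{in}}$ by reversing the arcs from $X$ to $\boldsymbol F$. The remaining children of $X$ lie in $\boldsymbol D$, which is still closed under descendants and does not contain $X$. This gives the claim on descendants. It also gives acyclicity, since a new cycle would have to pass through $X$.

Put $\boldsymbol B\equiv\mathrm{fa}_{\mathcal G}(X)\cup\boldsymbol F$. Let $W\ne X$ be a parent in $\mathcal G$ of some $Z\in\boldsymbol F$. As $Z\notin\boldsymbol D$, the node $W$ is adjacent to $X$ and is not in $\boldsymbol D$. Hence $W\in\boldsymbol B$. So in both DAGs the families of the nodes in $\boldsymbol F\cup\{X\}$ lie in $\boldsymbol B$. The new family of $X$ is $\boldsymbol B$ itself, and all other nodes outside $\boldsymbol F$ keep their families.

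Fix a test $(Y,\boldsymbol S)$, and let $\boldsymbol T\equiv\mathrm{an}_{\mathcal G}(\{X,Y\}\cup\boldsymbol S)$. The corresponding set in $\mathcal G^{\mathrm{in}}$ is $\boldsymbol T\cup\boldsymbol F$. Its moral graph $\mathcal J'$ is the union of $\mathcal J\equiv\mathcal G^m_{\boldsymbol T}$ and the complete graph over $\boldsymbol B$.

Suppose $\mathcal J'$ has a path from $X$ to $Y$ avoiding $\boldsymbol S$, and let $W$ be its last node in $\boldsymbol B$. The part from $W$ to $Y$ lies in $\mathcal J$. Every node of $\boldsymbol B\cap\boldsymbol T$ is equal or linked to $X$ in $\mathcal J$, so $\mathcal J$ has such a path too. The converse is immediate, and the test has the same answer in both DAGs. □

### 5.2 Minimal Separating Sets and Ancestors

We first show that each elimination in Definition 4 can be carried out on the DAG without affecting any test. The operation resembles node removal by arc reversals (Shachter 1986), but the node stays in the network and keeps its children outside $\mathrm{an}(X)$.

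**Lemma 9.** *Let $\mathcal M\equiv\mathcal G^m_{\mathrm{an}(X)}$, and let $C\neq X$ be a node of $\mathcal M$ that is simplicial or outside $\boldsymbol O$. Then some DAG $\mathcal H$ over $\boldsymbol V$ matches $\mathcal G$, and the moral graph of $\mathrm{an}_{\mathcal H}(X)$ in $\mathcal H$ is $\mathcal M$ with $C$ eliminated. If $\mathrm{mb}_{\mathcal G}(X)\subseteq\boldsymbol O$, then $\mathcal H$ is a rival of $\mathcal G$.*

*Proof.* Let $\boldsymbol A\equiv\mathrm{an}_{\mathcal G}(X)$, and fix a topological order in which $\boldsymbol A$ comes first. Let $\boldsymbol N$ be the set of neighbours of $C$ in $\mathcal M$, and let $C'$ be the last child of $C$ in $\boldsymbol A$. Each member of $\boldsymbol N$ lies in the family of $C$ or of a child of $C$ in $\boldsymbol A$. So $C'$ is the last member of $\boldsymbol N$. Define
$$
\mathrm{pa}_{\mathcal H}(W)\equiv
\begin{cases}
\boldsymbol N & \text{if } W=C,\\
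\boldsymbol N\setminus\{C'\} & \text{if } W=C',\\
\mathrm{pa}_{\mathcal G}(W)\setminus\{C\} & \text{if } W\in\boldsymbol A\setminus\{C,C'\},\\
\mathrm{pa}_{\mathcal G}(W) & \text{if } W\notin\boldsymbol A.
\end{cases}
$$
Moving $C$ to the end of $\boldsymbol A$ gives a topological order of $\mathcal H$.

Both $\mathrm{fa}_{\mathcal G}(C)\setminus\{C\}$ and $\mathrm{fa}_{\mathcal G}(C')\setminus\{C\}$ are subsets of $\boldsymbol N=\mathrm{fa}_{\mathcal H}(C')$. It follows that every node of $\boldsymbol A\setminus\{C,X\}$ has a child in $\boldsymbol A\setminus\{C\}$ in $\mathcal H$. The latter set is ancestral, and hence equals $\mathrm{an}_{\mathcal H}(X)$. The same two inclusions show that its moral graph is $\mathcal M$ with $C$ eliminated.

Now fix a test $(Y,\boldsymbol S)$. Let $\boldsymbol T$ and $\boldsymbol T'$ be the ancestors of $\{X,Y\}\cup\boldsymbol S$ in $\mathcal G$ and $\mathcal H$, respectively. The set $\boldsymbol A$ is ancestral in both DAGs, and nodes outside it have the same parents in both. So $\boldsymbol T\setminus\boldsymbol A=\boldsymbol T'\setminus\boldsymbol A$, and $\boldsymbol T'$ is either $\boldsymbol T$ or $\boldsymbol T\setminus\{C\}$.

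Let $\mathcal J$ be $\mathcal G^m_{\boldsymbol T}$ with $\boldsymbol N$ made complete. Then $\boldsymbol S$ separates $X$ from $Y$ in $\mathcal J$ iff it does so in $\mathcal G^m_{\boldsymbol T}$. Indeed, if $C$ is simplicial, no link has been added. If $C\notin\boldsymbol O$, then $C\notin\boldsymbol S$, and an added link can be replaced by a detour through $C$. There are two cases:

- If $\boldsymbol T'=\boldsymbol T$, then $\mathcal H^m_{\boldsymbol T'}=\mathcal J$.
- If $C\notin\boldsymbol T'$, then $C\notin\{X,Y\}\cup\boldsymbol S$, and $C$ has no child in $\boldsymbol T\setminus\boldsymbol A$. So $\mathcal H^m_{\boldsymbol T'}$ is $\mathcal J$ with $C$ deleted. The neighbours of $C$ in $\mathcal J$ form the complete set $\boldsymbol N$, so any path through $C$ can bypass it.

In both cases the test has the same answer in $\mathcal H$ as in $\mathcal G$.

Finally, $\mathcal H^m$ is $\mathcal G^m$ with $\boldsymbol N$ made complete. The neighbours of $X$ can change only if $X\in\boldsymbol N$ and $C$ is not simplicial. In that case $C\in\mathrm{mb}_{\mathcal G}(X)\setminus\boldsymbol O$, which proves the last claim. □

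Applying Lemma 9 to each elimination in turn gives a DAG $\mathcal G^{\mathrm{out}}$ that matches $\mathcal G$, and that is a rival when $\mathrm{mb}(X)\subseteq\boldsymbol O$. In $\mathcal G^{\mathrm{out}}$ we have $\mathrm{an}(X)=\boldsymbol K\cup\{X\}$, and no member of $\boldsymbol K$ is simplicial in the moral graph of this set.

To show that no further ancestor can be removed, we need the fact that a missing link between two ancestors is always visible from $X$.

**Lemma 10.** *Let $\mathcal H$ be any DAG, and let $U$ and $W$ be distinct nodes that are not linked in $\mathcal M\equiv\mathcal H^m_{\mathrm{an}(X)}$. After possibly exchanging $U$ and $W$, there is a path in $\mathcal M$ from $X$ to $U$ that avoids $W$ and all neighbours of $W$.*

*Proof.* If one of the nodes is $X$, call it $U$ and take the trivial path. Otherwise both have children in $\mathrm{an}(X)$. Let $C$ be the last of all these children in a topological order, and name the nodes so that $C$ is a child of $U$. It is not a child of $W$, since $U$ and $W$ are not linked.

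Each neighbour of $W$ lies in the family of $W$ or of a child of $W$ in $\mathrm{an}(X)$. So $W$ and all its neighbours strictly precede $C$. The arc $U\to C$, followed by a directed path from $C$ to $X$, therefore avoids them. □

**Lemma 11.** *A self-supporting set consists of ancestors of $X$ in every DAG matching $\mathcal G$. The largest self-supporting set is $\boldsymbol K$.*

*Proof.* Let $\boldsymbol L$ be self-supporting, and let $\mathcal H$ match $\mathcal G$. Suppose $\boldsymbol L\setminus\mathrm{an}_{\mathcal H}(X)$ is nonempty, and let $Z$ be its last member in a topological order of $\mathcal H$. The node $Z$ lies in a minimal separating set $\boldsymbol S\subseteq\boldsymbol O$ of some other $Y\in\boldsymbol L$, and $\boldsymbol S$ is also minimal separating in $\mathcal H$. By Lemma 2, $Z$ is an ancestor of $Y$ in $\mathcal H$. Then $Y$ is a later member of $\boldsymbol L\setminus\mathrm{an}_{\mathcal H}(X)$, a contradiction.

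Taking $\mathcal H=\mathcal G^{\mathrm{out}}$ gives $\boldsymbol L\subseteq\boldsymbol K$. It remains to show that $\boldsymbol K$ is self-supporting. Let $\mathcal M$ be the moral graph of $\boldsymbol K\cup\{X\}$ in $\mathcal G^{\mathrm{out}}$. By Theorem 1, tests with $\{Y\}\cup\boldsymbol S\subseteq\boldsymbol K$ are answered by separation in $\mathcal M$.

Each $Z\in\boldsymbol K$ has two neighbours $U$ and $W$ that are not linked in $\mathcal M$. Name them as in Lemma 10, and let $\boldsymbol N$ be the set of neighbours of $W$. Then $\{W\}\cup\boldsymbol N\subseteq\boldsymbol K$, and $\boldsymbol N$ is a separating set of $W$. The path from $X$ to $U$, continued through $Z$ to $W$, meets $\boldsymbol N$ only in $Z$. So any minimal separating set of $W$ inside $\boldsymbol N$ contains $Z$. □

The following corollary tells when the core is empty. Recall that a graph is *chordal* if it has no chordless cycle of length four or more.

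**Corollary 12.** *$\boldsymbol K$ is empty iff eliminating the nodes outside $\boldsymbol O\cup\{X\}$ from $\mathcal G^m_{\mathrm{an}(X)}$ leaves a chordal graph.*

*Proof.* No node of a chordless cycle is simplicial while the cycle is intact, so such a cycle survives. In a chordal graph, every induced subgraph with at least two nodes has two simplicial nodes (Dirac 1961), and one of them differs from $X$. □

### 5.3 Correctness Proof

*Proof of Theorem 5.* Statement 1 follows from Lemma 11 and the existence of $\mathcal G^{\mathrm{out}}$.

For 2, suppose a matching DAG has a directed path from $X$ to $Z$. By 1 and acyclicity, the path avoids $\boldsymbol K$. So $Z\notin\boldsymbol K$, and the path is active given $\boldsymbol K$. Conversely, suppose $Z\notin\boldsymbol K$ is not a descendant of $X$ in $\mathcal G^{\mathrm{out}}$. In that DAG, $\mathrm{an}(\{X,Z\}\cup\boldsymbol K)$ contains no child of $X$. The neighbours of $X$ in its moral graph are then the parents of $X$, which lie in $\boldsymbol K$. Hence $\boldsymbol K$ is a separating set of $Z$.

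For 3, rename $X$ to a new hidden node $X^*$, and add $X$ with the single arc $X^*\to X$. In each graph of Theorem 1, this replaces $X$ by $X^*$ and attaches $X$ as a leaf. Since $X^*$ is never conditioned on, no answer changes.

Now let $\mathrm{mb}(X)\subseteq\boldsymbol O$. Then $\mathcal G^{\mathrm{out}}$ is a rival, so the proofs of 1 and 2 apply to rivals. For 4, let $Z\in\boldsymbol D_Y$. Then $Y$ shares a child with $X$, so $Y\in\boldsymbol O$. In any rival, $Y$ has the same separating sets in $\boldsymbol O$, and in particular is nonadjacent to $X$. Lemma 7, applied to both DAGs, shows that they have the same set $\boldsymbol D_Y\cap\boldsymbol O$. So $Z$ is a descendant of $X$ in the rival. If instead $Z\notin\boldsymbol D$, then $Z$ is not a descendant of $X$ in the rival $\mathcal G^{\mathrm{in}}$. □

*Proof of Corollary 6.* By Lemma 7, Step 1 finds the nodes adjacent to $X$, these are the same in all rivals, and Step 2 selects those in $\boldsymbol D$. By Lemma 11, Step 4 selects those in $\boldsymbol K$. Theorem 5 shows that the resulting arcs are in every rival. The other adjacent nodes are parents of $X$ in $\mathcal G^{\mathrm{in}}$ and children of $X$ in $\mathcal G^{\mathrm{out}}$. □

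## 6 Hardness Results

Theorem 5 tells which nodes must be ancestors, which must be descendants, and which may be descendants. We now show that the fourth question is intractable, and so is the extension of Corollary 6 to two tested nodes. All tests in this section have full scope.

**Theorem 13.** *The following problems are NP-hard.*

1. *Given a DAG $\mathcal G$ and nodes $X$ and $Z$, decide whether $Z$ is an ancestor of $X$ in some rival of $\mathcal G$.*
2. *Given a DAG $\mathcal G$, nodes $X$ and $R$, and an arc $R\to Z$ of $\mathcal G$, decide whether some DAG over the same nodes contains $Z\to R$ and agrees with $\mathcal G$ on all tests at $X$ and at $R$.*

*Both remain NP-hard when the Markov boundary of each tested node contains all other nodes, so that every test is inside a Markov boundary.*

We first prove hardness of a problem on moral graphs. We then embed a DAG in a larger one in such a way that the tests reveal its moral graph and nothing else.

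### 6.1 DAGs with a Common Moral Graph

Verma and Pearl (1993) proved that recognising moral graphs is NP-complete. We need a different statement, since one DAG with the given moral graph is part of our input. We start from a variant of the Hamiltonian path problem in which one path is already known, in the spirit of Papadimitriou and Steiglitz (1977).

**Lemma 14.** *Given a loop-free digraph $\mathcal Q$, vertices $s_0$ and $s_1$, and a Hamiltonian path starting at $s_0$, it is NP-hard to decide whether there is one starting at $s_1$.*

*Proof.* It is NP-hard to decide whether a loop-free digraph over $\{1,\dots,n\}$ has a Hamiltonian path starting at $1$ (Garey and Johnson 1979). Given such a digraph, we use the standard tripling of vertices. Let $\mathcal Q$ have vertices $i^-,i^0,i^+$ for each $i$, and one more vertex $\omega$. Its arcs are

- $i^-\rightleftarrows i^0\rightleftarrows i^+$ and $i^+\to\omega$, for each $i$;
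- $i^+\to j^-$, for each original arc $i\to j$;
- $i^-\to(i+1)^+$ for $i<n$, and $n^-\to\omega$.

Then $1^+,1^0,1^-,2^+,\dots,n^-,\omega$ is a Hamiltonian path from $s_0\equiv1^+$.

A Hamiltonian path from $s_1\equiv1^-$ must end at $\omega$. Each $i^0$ is therefore interior, and each triple is traversed consecutively. The first triple is traversed from $-$ to $+$. After any such traversal the path continues to $\omega$ or to some $j^-$, so all triples are traversed this way. These paths thus correspond exactly to the Hamiltonian paths from $1$ in the original digraph. □

**Lemma 15.** *Given a DAG $\mathcal F$ and a node $Z$, it is NP-hard to decide whether $Z$ has no parents in some DAG with the same moral graph as $\mathcal F$.*

*Proof.* From an instance of Lemma 14 we build an undirected graph $\mathcal M$. Take two nodes $Z_0$ and $Z_1$, and for each vertex $i$ of $\mathcal Q$ a cycle
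$$A_i-B_i-C_i-E_i-A_i.$$
The *keys* of $i$ are the nodes $C_h$ with $h\to i$ in $\mathcal Q$, together with $Z_t$ if $i=s_t$. Link each key of $i$ to $A_i$ and $B_i$. For each of these key links, add a *helper* node linked only to its two ends.

Each of the displayed cycles is chordless. The common neighbours of $A_i$ and $B_i$ are the keys of $i$. The ends of the other three links of the cycle have no common neighbour.

Suppose $\mathcal Q$ has a Hamiltonian path from $s_t$. Let $k(s_t)\equiv Z_t$, and let $k(i)\equiv C_h$ when $h$ immediately precedes $i$ on the path. Take the arcs
$$C_i\to B_i,\qquad C_i\to E_i\to A_i,\qquad A_i\to k(i)\leftarrow B_i$$
for all $i$, and make each helper a child of its two neighbours. The result is acyclic: list the blocks $C_i,E_i,A_i,B_i$ in the reverse order of the path, then $Z_0,Z_1$, and then the helpers. Its moral graph is $\mathcal M$, and $Z_{1-t}$ has no parents.

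Let $\mathcal F$ be the DAG obtained from the given path from $s_0$, and let $Z\equiv Z_0$. We have seen that a Hamiltonian path from $s_1$ gives a DAG with moral graph $\mathcal M$ in which $Z$ has no parents.

Conversely, take such a DAG, and fix a topological order. Let $W$ be the last node on the cycle of $i$. As the cycle is chordless, its two links at $W$ cannot both lie within the family of $W$. So one of them lies within the family of a later node, which is a common child of its two ends. This link must be $A_i-B_i$. Hence $i$ has a key $k(i)$ that is a child of $A_i$ and $B_i$ and comes after $C_i$.

We have $k(i)\neq Z_0$, as $Z_0$ has no parents. The map $k$ is injective, since $A_i$ and $A_j$ are not linked for $i\ne j$. Select the arc $h\to i$ of $\mathcal Q$ whenever $k(i)=C_h$. Each vertex has at most one selected arc out, and each vertex other than $s_1$ has exactly one selected arc in. The selected arcs form no cycle, because $C_h$ comes after $C_i$ for each of them. So they form a Hamiltonian path from $s_1$. □

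### 6.2 Hiding a DAG Behind Its Moral Graph

Let $\mathcal F$ be a DAG over $\boldsymbol W$ with moral graph $\mathcal M$, and let $Z\in\boldsymbol W$. Add three nodes $X$, $R$, and $T$, and a copy $\bar U$ of each $U\in\boldsymbol W$. Write $\bar{\boldsymbol W}$ for the set of copies. The DAG $\mathcal G(\mathcal F)$ consists of $\mathcal F$ and the arcs
$$X\to R,\qquad X\to T,\qquad R\to U\to\bar U\to T\quad(U\in\boldsymbol W).$$

**Lemma 16.** *The following are equivalent statements:*

1. *$Z$ has no parents in some DAG with moral graph $\mathcal M$.*
2. *Some DAG over the nodes of $\mathcal G(\mathcal F)$ contains $Z\to R$ and agrees with $\mathcal G(\mathcal F)$ on all tests at $X$ and at $R$.*
3. *$Z$ is an ancestor of $X$ in some rival of $\mathcal G(\mathcal F)$.*

*Proof.* We first describe the tests $(Y,\boldsymbol S)$ at $X$ and at $R$ in $\mathcal G(\mathcal F)$. Adjacent nodes are always dependent. The other answers are as follows.

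- (a) If $T\in\{Y\}\cup\boldsymbol S$, the answer is given by separation in the whole moral graph, since all nodes are ancestors of $T$. This graph consists of $\mathcal M$, the links $X-R$ and $R-U-\bar U$, and a complete graph over $\{X,T\}\cup\bar{\boldsymbol W}$.
- (b) Otherwise $T$ is absent from the graph of Theorem 1. There $R$ is the only neighbour of $X$, and $U$ is the only neighbour of $\bar U$. So $X$ is separated from $U$ iff $R\in\boldsymbol S$, and from $\bar U$ iff $\boldsymbol S$ meets $\{R,U\}$. Likewise, $R$ is separated from $\bar U$ iff $U\in\boldsymbol S$.

In particular, the answers depend on $\mathcal F$ only through $\mathcal M$. Note also that $\boldsymbol D_U=\varnothing$ and $\boldsymbol D_{\bar U}=\{T\}$ for all $U\in\boldsymbol W$. By Lemma 7, this holds in every rival as well.

*1 implies 2.* Let $\mathcal F'$ be a DAG as in 1. In $\mathcal G(\mathcal F')$, replace $X\to R\to Z$ by $X\leftarrow R\leftarrow Z$. The result is acyclic, as $Z,R,X$ can be placed first in a topological order. Its skeleton and moral graph are unchanged, and $T$ is still a childless descendant of all nodes. So (a) and (b) hold for it too.

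*2 implies 3.* A DAG as in 2 is a rival, so $X$ and $R$ are adjacent in it. The arc $X\to R$ would put $R$ in $\boldsymbol D_Z=\varnothing$. Hence $Z\to R\to X$.

*3 implies 1.* Let $\mathcal H$ be a rival with $Z\in\mathrm{an}_{\mathcal H}(X)$. Since $\boldsymbol D_{\bar U}=\{T\}$, the node $T$ is a child of $X$ and of every $\bar U$ in $\mathcal H$. By (b), $\{U\}$ is a minimal separating set of $\bar U$, and $\{R\}$ is one of $Z$. Lemma 2 gives
$$\boldsymbol W\subseteq\mathrm{an}_{\mathcal H}(T)\qquad\text{and}\qquad R\in\mathrm{an}_{\mathcal H}(X).$$
All nodes are thus ancestors of $T$, and tests with $T\in\boldsymbol S$ are answered by separation in $\mathcal H^m$.

The neighbours of $X$ in $\mathcal H^m$ are $\{R,T\}\cup\bar{\boldsymbol W}$, since the Markov boundary is unchanged. Let $U,W\in\boldsymbol W$, and test $X$ against $W$ given all other nodes except $\bar U$. The test reports dependence iff $\bar U-W$ is a link of $\mathcal H^m$. By (a), this happens iff $U=W$. Next, for $U\ne W$, test $X$ against $W$ given all other nodes except $\bar U$ and $U$. This test reports dependence iff $U-W$ is a link of $\mathcal H^m$. By (a), this happens iff $U-W$ is a link of $\mathcal M$.

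So $\mathcal H^m$ restricted to $\boldsymbol W$ is $\mathcal M$. Moreover, the families in $\mathcal H$ of $X$, of $T$, and of each $\bar U$ contain at most one node of $\boldsymbol W$. Every link of $\mathcal M$ therefore comes from the family of a node in $\boldsymbol W\cup\{R\}$.

Let $\boldsymbol W_0\equiv\boldsymbol W\cap\mathrm{an}_{\mathcal H}(X)$. This set contains $Z$, and it contains all parents in $\boldsymbol W$ of the nodes in $\boldsymbol W_0\cup\{R\}$. We claim that it is complete in $\mathcal M$. Otherwise it has two nodes $U$ and $W$ that are not linked in $\mathcal H^m_{\mathrm{an}(X)}$. Name them as in Lemma 10, and let $\boldsymbol S$ be the set of neighbours of $W$ in that graph. Then $\boldsymbol S$ separates $X$ from $W$ but not from $U$. As $T\notin\mathrm{an}_{\mathcal H}(X)$, we have $T\notin\boldsymbol S$, and this contradicts (b).

Now restrict $\mathcal H$ to $\boldsymbol W$, and replace the arcs inside $\boldsymbol W_0$ by a complete DAG in which $Z$ comes first. No arc enters $\boldsymbol W_0$ from the rest of $\boldsymbol W$, so the result is acyclic and $Z$ has no parents. Its moral graph is the union of the complete graphs over $\boldsymbol W_0$ and over the sets $\mathrm{fa}_{\mathcal H}(U)\cap\boldsymbol W$ with $U\in\boldsymbol W\setminus\boldsymbol W_0$. By the two preceding paragraphs, this union is $\mathcal M$. □

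*Proof of Theorem 13.* All constructions take polynomial time, so both problems are NP-hard by Lemmas 15 and 16.

For the last claim, extend $\mathcal G(\mathcal F)$ by a node $T'$ that is a child of all other nodes. The Markov boundaries of $X$ and $R$ then contain all other nodes. Tests involving $T'$ report dependence, and the remaining tests are unchanged. So a DAG as in statement 2 or 3 of Lemma 16, extended in the same way, solves the corresponding new instance.

Conversely, a solution of either new instance is a rival of the extended DAG. By Lemma 7 it has $\boldsymbol D_Z=\{T'\}$, so $T'$ has no children in it. Deleting $T'$ then gives a solution of the old instance. □

## Conclusion

For DAG faithful distributions and correct tests, the tests at one node determine two kinds of arcs at that node. Maximal separating sets give the locally compelled arcs out of it, and minimal separating sets give the arcs into it from its core. Only the second kind of conclusion survives hidden variables, and then as a statement about ancestors.

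Given the DAG, the determined arcs at the tested nodes can be computed in polynomial time when one node is tested, and also when all nodes are tested. For two tested nodes this is impossible unless P = NP. These limits concern the tests alone. The correctness theorem of Nielsen and Nielsen also has valid old fragments for all untested nodes at its disposal, and is not in conflict with them.

Two earlier works are especially close to ours. Claassen and Heskes (2011) use Lemma 2 and acyclicity as inference rules, and the soundness half of Lemma 11 is an instance of their reasoning. Their completeness result draws on tests between all pairs of variables. What is added here is completeness for tests at a single node, together with the graphical description by the core. Loranchet and Assaad (2025) study an equivalence class defined by the tests that a PC-style search performs in a neighbourhood of a target. Our classes are defined by all tests at the node within a scope, so the limits apply to any strategy for choosing those tests.

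It remains open whether Theorem 13 holds when every node has a bounded number of parents, and whether it holds when the alternative DAGs may contain hidden nodes.
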